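# DELTA-WYE REDUCTION OF THREE-TERMINAL PLANAR GRAPHS IN $O(n^{3/2})$ TIME, WITH A QUADRATIC LOWER BOUND FOR FOUR TERMINALS

Claude

*Autonomous unpublished manuscript*

Every connected planar graph with $n$ edges and three terminals can be reduced to a wye or a two-edge path in $O(n^{3/2})$ time, using series-parallel reductions and delta-wye transformations. This order is best possible for reductions that preserve planarity. The bound does not extend to four terminals: some four-terminal planar graphs can be reduced to half their size, but only by $\Omega(n^2)$ transformations, even if nonplanar intermediate graphs are allowed.

---

Throughout, $G=(V,E)$ is a connected undirected planar graph with $n$ edges, possibly including loops and parallel edges. Some of its vertices are designated as *terminals*. Six operations are available.

**T1: loop reduction:** delete a loop;

**T2: pendant edge reduction:** delete a nonterminal vertex of degree 1 and its edge;

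**T3: series reduction:** replace a nonterminal vertex of degree 2 and its two edges by one edge;

**T4: parallel reduction:** delete one of two parallel edges;

**T5: delta-wye transformation:** replace the edges of a triangle by three edges joining its corners to a new nonterminal vertex;

**T6: wye-delta transformation:** reverse **T5**.

As in Feo and Provan (1993), the vertices that survive an operation need not be distinct, and a deleted cycle need not bound a face. In particular, **T5** can destroy planarity.

Akers (1960) and Lehman (1963) applied these operations to flow, path and reliability problems, and conjectured that they reduce every two-terminal planar graph to an edge. Epifanov (1966) confirmed this, and Truemper (1989) found a short proof using grid minors. Gitler (1991) established reducibility for three terminals, and showed that a graph with $k$ terminals on one face reduces to size $O(k^2)$. Four-terminal planar graphs are not always reducible; see Archdeacon et al. (2000) and Demasi and Mohar (2015).

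For two terminals the cost of reduction is well understood. Feo and Provan gave an $O(|V|^2)$ time algorithm and suggested that the right exponent is $3/2$. Chang and Erickson (2017) proved an $\Omega(n^{3/2})$ lower bound for *facial* transformations, in which deleted cycles must bound faces. Chang, Cossarini and Erickson (2019) extended it to all transformations that preserve planarity. Aranguri, Chang and Fridman (2022) then proved that $O(n^{3/2})$ transformations suffice.

Less is known beyond two terminals. Feo and Provan showed that their method can stall on three terminals, and noted that no quadratic algorithm was known for that case. Gitler and Sagols (2011) give an $O(n^4)$ algorithm. Chang and de Mesmay (2020) give a polynomial algorithm for any number of terminals, based on a cubic bound for tightening curves. We know of no earlier subquadratic bound for three terminals. Chang, Cossarini and Erickson prove a quadratic lower bound for graphs with terminals, but only for facial transformations; for two terminals it fails under **T1–T6**.

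This paper shows that the exponent $3/2$ persists for three terminals and fails for four. Section 1 gives an $O(n^{3/2})$ time algorithm for two or three terminals. The method also handles $k$ terminals on one face and one more terminal anywhere, in time $O(n^{3/2}+k^3)$. Section 2 proves an $\Omega(n^2)$ lower bound for four terminals, with no restriction on how **T1–T6** are used.

## 1. THE SEPARATOR DELTA-WYE REDUCTION (SDWR) ALGORITHM

We work with medial graphs, as did Steinitz (1916). A *diagram* is a finite collection of closed curves on the sphere, meeting only in finitely many transverse double points, together with some points off the curves called *marks*. Isotopic diagrams are identified. The *medial diagram* of a connected plane graph has a crossing on each edge, a black face around each vertex, a white face inside each face of the graph, and a mark at each terminal.

The following *moves* apply to a face that is an open disk whose corners are at distinct crossings.

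**M1:** remove an unmarked monogon and its crossing;

**M2:** shrink an unmarked bigon to a single crossing;

**M3:** pass one side of an unmarked triangle across the opposite corner;

**M4:** remove a marked monogon and its crossing, transferring the marks to the diagonally opposite face.

On a medial diagram, **M1–M3** are instances of **T1–T6**. Move **M4** contracts the edge at a terminal of degree 1. Following Feo and Provan, we will carry it out only symbolically.

A crossing can be *smoothed*, that is, replaced by two disjoint arcs, in two ways. A *host* is a diagram in which each crossing is labeled either *live* or with one of its smoothings. It *carries* a diagram $M$ if performing these smoothings leaves $M$ together with *trivial circles*. These are crossing-free curves having a side that contains no mark and no point of $M$. The algorithm operates on a host of convenient shape, and the carried diagram follows along.

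The convenient shapes are described by words. Take $2p$ horizontal strands, numbered upward, and let *gap* $i$ lie between strands $i$ and $i+1$. The letter $X_i$ denotes a crossing of these two strands. Words are read from left to right, and a word is *in* $[i,j]$ if it uses only $X_i,\ldots,X_j$. Letters whose indices differ by at least 2 commute, while **M2** and **M3** give
$$X_iX_i\to X_i,\qquad X_iX_{i+1}X_i\leftrightarrow X_{i+1}X_iX_{i+1}.$$
This notation for electrical moves is familiar; see, for example, Lam and Pylyavskyy (2015).

Let $N$ denote $p$ nested caps at the left end, joining strand $i$ to strand $2p+1-i$, possibly with a mark inside the innermost cap. Then
$$NX_i=NX_{2p-i},\qquad NX_p\to N. \tag{1}$$
The first relation is an isotopy. The second is **M1** or **M4**, and any mark ends up inside the innermost cap again.

A *plat* of order $p$ consists of $Nw$, for a word $w$, completed on the right in one of two ways.

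- In an *open* plat, the middle $2b$ strands ($1\le b\le p$) enter a disk called the *hole*, which contains the rest of the diagram and is left untouched. The other strands are joined by $p-b$ nested caps passing around the hole. The only mark allowed outside the hole is the one in $N$.
- In a *closed* plat, the strands are joined by $p$ nested caps. There are three marks: one inside each innermost cap and one in the outer face.

The *standard form* for a disk with $2b$ ends is the open plat with $p=b$ and word
$$(X_{b+1}X_b)(X_{b+2}\cdots X_{b-1})\cdots(X_{2b-1}\cdots X_2), \tag{2}$$
the hole being the complement of the disk. It has $b(b-1)$ crossings.

Finally, a *dissection* of a connected diagram $M$ is a family of disjoint simple closed curves, each of which meets $M$, does so transversally, and avoids crossings and marks. These curves cut the sphere into *pieces*, whose adjacencies form a tree. The *weight* $W(P)$ of a piece is the number of crossings in $P$ plus the number of points of $M$ on its boundary. When the tree is rooted, a nonroot piece $P$ and its descendants form a disk $D(P)$.

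The algorithm is given in Figure 1.

> **Input:** A connected plane graph $G$ with two or three terminals.
>
> **Output:** Transformations **T1–T6** reducing $G$ to an edge, a two-edge path or a wye.
>
> **Step 1: {Dissect}** Form the medial diagram, marking one terminal twice if there are only two. Construct the dissection of Lemma 2. Root its tree at the median of the three pieces containing the marks. Take the medial diagram, with all crossings live, as the host.
>
> **Step 2: {Compress}** For each nonroot piece $P$, children before parents, rewrite the host in $D(P)$ as an open plat and reduce it to standard form.
>
> **Step 3: {Finish}** Rewrite the whole host as a closed plat and remove all its crossings.
>
> Throughout, output the transformations induced on $G$, and stop as soon as the carried diagram has no crossings.

**Figure 1.** The **SDWR** algorithm.

By the choice of root, each disk $D(P)$ contains at most one mark.

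Our first lemma is the minor argument of Truemper and Gitler, in the medial form used by Chang and Erickson. We include a proof that covers **M4**.

**Lemma 1.** *Let a host carry a nonempty diagram $M$ that has no crossing-free curve. After any move on the host, the new crossings can be labeled in constant time so that the host carries either $M$ or the result of one move on $M$, made in the same place.*

**Proof.** If all corners of the face are live, make the same move on $M$. Otherwise, call a smoothed corner *open* if its smoothing merges the face with the diagonally opposite one, and *closed* if not.

For **M1** or **M4** with an open corner, the smoothed diagram changes only by an isotopy. With a closed corner, the monogon is bounded by a crossing-free circle, which must be trivial. Since $M$ lies outside this circle, no mark lies inside. The move is therefore **M1**, and it merely deletes the circle.

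For **M2** with an open corner, give the new crossing the label of the other corner; nothing changes. If neither corner is open, then one is closed, and we smooth the new crossing in the same way. This applies **M1** to $M$ if the other corner is live, and deletes a trivial circle if it is closed.

Write **M3** as $X_1X_2X_1\to X_2X_1X_2$, and let $I$ be the smoothing that keeps the strands horizontal. By symmetry, any corner can be placed first or second. If some corner is open, place it first. The labels are then $(I,y,z)$, and the new labels $(y,z,I)$ change nothing. Otherwise place a closed corner second. The labels are then $(y,I,z)$, so the first and third letters bound a bigon. Treat it as in the preceding case to obtain one label $x$, and use the new labels $(I,x,I)$. ∎

The dissection is obtained by a variant of nested dissection (Lipton, Rose and Tarjan 1979).

**Lemma 2.** *A connected diagram $M$ with $n\ge1$ crossings has a dissection with $\sum_P W(P)^3=O(n^{3/2})$. If a disk meets $M$ in $k$ arcs, interior to distinct edges, then there is a dissection having this disk as a piece, with $\sum_P W(P)^3=O(n^{3/2}+k^3)$. Either can be found in $O(n\log n)$ time.*

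**Proof.** We use the theorem of Lipton and Tarjan (1979): in a planar graph with $r$ vertices of nonnegative weight, one can find in linear time at most $\sqrt{8r}$ vertices whose removal leaves two mutually nonadjacent sets, each with at most $2/3$ of the total weight.

Regard $M$ as a 4-regular plane graph. For a vertex set $U$, let $\delta(U)$ count the edges leaving $U$. If a disk is prescribed, cut the $k$ edges through it, and count each half as leaving every set that contains its end.

Given $U$, apply the theorem to the subgraph it induces, with unit weights. Apply it again to each of the two parts, weighting each vertex by its number of edges leaving $U$. This partitions $U$ into a set $S$ of size $O(\sqrt{|U|})$ and four mutually nonadjacent sets $U_i$. They satisfy $|U_i|\le\frac23|U|$ and
$$\delta(U_i)\le x_i+4|S|,\qquad\text{where } x_i\le\tfrac23\delta(U),\quad \textstyle\sum_i x_i\le\delta(U).$$
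Since $(x+y)^3\le2x^3+12y^3$ for $x,y\ge0$, we have
$$\textstyle\sum_i\delta(U_i)^3\le\frac89\,\delta(U)^3+O(|U|^{3/2}). \tag{3}$$

Start with the set of all crossings and recurse on the nonempty $U_i$. The sets at depth $j$ are disjoint and have size at most $(2/3)^jn$, so $\sum_U|U|^{3/2}=O(n^{3/2})$. The initial set has $\delta=2k$, where $k=0$ if no disk is prescribed. Summing (3) therefore gives $\sum_U\delta(U)^3=O(n^{3/2}+k^3)$.

Let $\nu(U)$ be a thin neighborhood of the subgraph induced by $U$, taken thinner at greater depths. The boundaries of these neighborhoods and of the prescribed disk are disjoint simple closed curves. The pieces making up $\nu(U)\setminus\bigcup_i\nu(U_i)$ have total weight at most $2\delta(U)+5|S|$. Those outside the first neighborhood have total weight $O(k)$. The required bound follows.

A curve that misses $M$ bounds a disk free of $M$, because $M$ is connected, so all such curves can be erased without increasing any weight. The curves are found by tracing faces of the induced subgraphs. This takes linear time at each of the $O(\log n)$ depths. ∎

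**Lemma 3.** *Let $P$ be a piece of weight $W$. Suppose that the host agrees with the original diagram on $P$, and is in standard form in $D(P')$ for each child $P'$ of $P$. In $O(W^3)$ time, and without changing the carried diagram, the host can be rewritten as a plat of order $O(W)$ with $O(W^2)$ letters. The plat is closed if $P$ is the root. Otherwise it is open, with the complement of $D(P)$ as its hole.*

**Proof.** Call a local extremum of the horizontal coordinate along a curve a *turn*. We first draw the host, apart from the contents of the hole, with $O(W)$ turns.

Contract the hole and the child disks to points. The curves in $P$ become a connected plane graph with $O(W)$ edges. Subdivide each edge twice and draw this graph with nonvertical straight segments, retaining its embedding; such a drawing can be found in linear time (Schnyder 1990). Replace each child by a small copy of its standard form, and the hole by a small disk whose strands enter from the left. Connect the strands to the appropriate segments by disjoint spirals of at most two revolutions. We may choose which of the $2b$ boundary arcs of the hole faces right.

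The drawing has $O(W^2)$ crossings and consists of $O(W)$ monotone arcs. Hence every vertical line meets it $O(W)$ times.

Next we position the marks. Dragging a mark or the hole vertically out of the drawing pushes $O(W)$ strands ahead of it as nested fingers. Dragging it onward to the far left or right makes the fingertips into nested caps. Each strand pushed, and each strand attached to the hole, gains $O(1)$ turns.

For a nonroot piece, drag the mark to the left and the hole to the right. If $D(P)$ has no mark, drag an arbitrary point instead. For the root, first drag one mark upward and pass its fingers across the point at infinity, which adds $O(1)$ turns to each and puts this mark in the outer face. Then drag the other two marks to the left and to the right. In either case there are still $O(W)$ turns.

Let there be $p'$ caps on the left and $p''$ on the right, and put $b=0$ for the root. We may assume that
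$$p'\equiv p''+b\pmod 2.$$
For the root, this holds because the marks lie in faces of the same color. Otherwise it is secured by the choice of the arc facing right, since consecutive arcs have opposite colors.

Choose $p=O(W)$ with $p\equiv p'\pmod2$, such that no vertical line meets more than $2p$ strands. It remains to express the middle of the drawing as a word on $2p$ strands. Let $e_i$ denote the letter $X_i$ smoothed so that the strands turn back. Surplus strands will form *idle pairs*: two adjacent strands, joined on the left, that bound an empty finger. An idle pair in positions $i,i+1$ passes the strand above it by means of $e_{i+1}$, or the strand below it by means of $e_{i-1}$. The strand passed acquires only a zigzag.

Add $p-p'$ outer caps on the left, and close them off in pairs by letters $e_i$. This creates trivial circles and starts the idle pairs, which we move to the top. Now scan the drawing from left to right.

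- At a crossing, write its letter with its current label.
- At a turn that starts two strands, bring down an idle pair to serve as those strands.
- At a turn that ends two strands, write $e_i$ and move the new idle pair to the top.

At the right end there are $p-p''-b$ idle pairs, an even number. Move half of them to the bottom and add outer caps, which close them into trivial circles. Each crossing uses one letter, each turn uses $O(p)$, and the two ends use $O(p^2)$. Thus the word has length $O(W^2)$, and the scan is well within the stated time. ∎

Write $\Rightarrow$ for a sequence of moves, isotopies, and insertions of letters labeled $I$. Such insertions do not affect the carried diagram.

**Lemma 4.** *Let $N$ have $p$ caps.*

i. *$NX_{2p-1}\cdots X_2X_1\Rightarrow NX_{2p-1}\cdots X_2$ in $p$ moves.*

ii. *If $w$ has length $\ell$, then $Nw\Rightarrow Nw'X_{2p-1}\cdots X_2$ in $O(\ell+p)$ moves and time, where $w'$ is in $[2,2p-2]$ and has length at most $\ell+2p$.*

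*For $p=1$, both right-hand sides are $N$.*

**Proof.** For $p=1$, part i is (1). For $p\ge2$, put $v=X_{2p-2}\cdots X_3$, which commutes with $X_1$. Then
$$NX_{2p-1}vX_2X_1=NvX_1X_2X_1\to NvX_2X_1X_2\Rightarrow NvX_1X_2=NX_{2p-1}vX_2 .$$
The equalities use (1), and the step $\Rightarrow$ is part i for the inner $p-1$ caps.

For part ii, append the chain $c=X_{2p-1}\cdots X_1$ to $w$, with labels $I$. One move gives $X_ic\to cX_{i+1}$ for $i<2p-1$, and one move gives $X_{2p-1}c\to c$. Thus $Nw\Rightarrow Ncw_1$, with $w_1$ in $[2,2p-1]$. Part i turns this into $Nw_2$, where $w_2$ is in $[2,2p-1]$ and has length at most $\ell+2p$.

Now insert $c'=X_{2p-1}\cdots X_2$ in front of $w_2$. Pass it to the right, using $c'X_i\to X_{i-1}c'$ for $i\ge3$ and $c'X_2\to c'$. ∎

**Lemma 5.** *Let a plat have order $p$ and $O(p^2)$ letters. In $O(p^3)$ moves and time it can be put in standard form if it is open, and freed of all crossings if it is closed.*

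**Proof.** Suppose that $p\ge2$ and that there is a cap on the right. After Lemma 4ii, the letter $X_1$ is absent and $X_{2p-1}$ occurs once. The outer face is therefore a monogon. Remove it by **M1** or **M4**, and renumber the strands. The result has order $q=p-1$, and its word ends in $X_{2q-1}\cdots X_1$. Call this operation *peeling*.

*Case 1. The plat is open.* Peel until the order is $b$. Apply Lemma 4ii to obtain $Nw'X_{2b-1}\cdots X_2$. Apply it again to $w'$ and the inner $b-1$ caps, and continue inward. This produces (2).

*Case 2. The plat is closed.* If $p=1$, Lemma 4ii removes all crossings. Otherwise peel once. The move is **M4**, and it places the outer mark in gap $2q-1$, immediately to the left of the final chain $X_{2q-1}\cdots X_1$.

Apply Lemma 4i, rotated by a half-turn, to this chain and the right-hand caps. All its moves take place to the right of the displaced mark, and the chain becomes $X_{2q-2}\cdots X_1$. The mark can now slide along gap $2q-1$ to the right end of the word.

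If $q=1$, Lemma 4ii again removes all crossings. If $q\ge2$, the mark lies between the two outermost right-hand caps, where it does not obstruct Lemma 4ii. Peel a second time. The outer face is unmarked, so the move is **M1**, and it leaves the displaced mark in the new outer face. We now have a closed plat of order $p-2$, and we repeat.

In both cases Lemma 4 is used $O(p)$ times, and each use adds $O(p)$ letters. The word thus keeps length $O(p^2)$, and the total cost is $O(p^3)$. ∎

**Theorem 1.** *The* **SDWR** *algorithm reduces a connected three-terminal planar graph with $n$ edges to a wye or a two-edge path, and a connected two-terminal planar graph to a single edge. It takes $O(n^{3/2})$ time and uses $O(n^{3/2})$ transformations, all of which preserve planarity.*

**Proof.** By Lemmas 3 and 5, a piece $P$ is processed in $O(W(P)^3)$ time and moves. By Lemma 2 the total is $O(n^{3/2})$. The carried diagram stays connected, so Lemma 1 applies for as long as it has a crossing. Keeping a pointer from each live crossing to its place in the carried diagram, we perform each induced move in constant time. At the end the carried diagram has no crossings.

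To translate the moves into **T1–T6**, call the graph of the carried diagram the *core*. We maintain the actual graph as the core together with a tree rooted at each marked vertex $v$, containing the terminals whose marks lie at $v$. Initially these trees are single vertices.

Moves **M1–M3** delete only unmarked vertices, and are performed as they stand. For **M4** at a leaf $v$ with neighbor $u$, transfer the edge $vu$ and the tree at $v$ to the tree at $u$. Then apply **T3** at $v$ if it is a nonterminal of degree 2. The actual graph remains planar, and every nonterminal tree vertex other than a root has degree at least 3.

When the core is a single vertex, at most one **T2** and one **T3** leave a tree in which every nonterminal has degree at least 3. With two terminals this is an edge. With three it is a wye or a two-edge path. ∎

Chang, Cossarini and Erickson show that $\Omega(n^{3/2})$ planarity-preserving transformations can be needed to reduce a planar graph without terminals to a vertex. Theorem 1 is therefore optimal among reductions that preserve planarity.

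**Corollary 1.** *Let a connected plane graph with $n$ edges have $k\ge1$ terminals on one face and one further terminal anywhere. Then it can be reduced to a planar graph with at most $k(k-1)+1$ edges in $O(n^{3/2}+k^3)$ time.*

**Proof.** Take a disk in the given face, with a finger reaching across one edge of the medial diagram to each of the $k$ marks. Prescribe this disk in Lemma 2, make it the root, and run Step 2. Its complement has $2k$ ends and one mark, and is put in standard form. The core then has at most $k(k-1)$ edges. Only one mark has moved, so the trees contribute at most one more edge. ∎

## 2. AN APPLICATION OF STANDARD FORMS TO A LOWER BOUND FOR FOUR TERMINALS

View the sphere as the quotient of $\mathbb R^2$ by the maps $z\mapsto\pm z+\lambda$, $\lambda\in\mathbb Z^2$. It is obtained from the cylinder $(\mathbb R/\mathbb Z)\times[0,\frac12]$ by identifying $(x,y)$ with $(-x,y)$ on each boundary circle. Place marks at the four branch points, where $x,y\in\{0,\frac12\}$.

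For a positive integer $m$, put $d=12m$. Let $B$ be the diagram with $d$ *horizontal* circles around the cylinder and four *vertical* circles, the $j$th consisting of the two segments $x=\pm j/20$. Obtain $A$ from $B$ by inserting the word
$$(X_1X_2\cdots X_{d-1})^{12}$$
into the horizontal circles, within $\frac14<x<\frac34$. Then $A$ has 12 horizontal curves, each winding $m$ times around the cylinder. With its inserted letters labeled $I$, it carries $B$.

The diagram $A$ is connected, and its marks lie in distinct faces of one color. It is therefore the medial diagram of a four-terminal plane graph $G_m$, which is loopless and has $n=20d-12$ edges.

**Lemma 6.** *Transformations* **T1–T6** *reduce $G_m$ to a graph with at most $9d-1\le n/2$ edges.*

**Proof.** A letter passes a vertical segment by one **M3**, so the word on the horizontal circles can be permuted cyclically. Suppose that it is $X_{d-1}\cdots X_{j+1}w$, with $w$ in $[1,j]$; initially $j=d-1$.

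Appending $X_1\cdots X_j$ and passing it to the left, as in Lemma 4, gives $w\Rightarrow X_1\cdots X_jw'$ with $w'$ in $[1,j-1]$. Commute $X_1\cdots X_{j-1}$ to the front of the whole word, and carry it around the cylinder to the end. This decreases $j$ by one. When $j=0$ the host has $8d+d-1$ crossings, and Lemma 1 gives the result. ∎

To bound the length of such a reduction from below, we must follow graphs that need not be planar. We do so by replacing their small parts with plane equivalents.

A *network* is a graph with at most three distinguished *nodes* and at most one other distinguished vertex $t$, its *inner terminal*, in which every vertex is joined by a path to a node. It is *plane* if it is drawn in a disk and meets the boundary exactly in its nodes.

The components of a spanning subgraph partition the distinguished vertices. The *type* of a network is the set of partitions arising in this way, omitting those in which $t$ is alone. Three facts follow directly from the definition.

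- Replacing a subnetwork, attached only at its nodes, by another of the same type preserves the type of the whole.
- Transformations **T1–T6** that delete no distinguished vertex preserve the type. For **T5** and **T6**, note that a triangle and a wye both realize all five partitions of their corners.
- Move **M4** preserves the type, if a mark in the face of a node is read as an inner terminal pendant at that node.

**Lemma 7.**

i. *For every network $C$ there is a plane network $K(C)$ of the same type, determined by that type, with at most six edges. If $C$ has no inner terminal, then $K(C)$ has no more edges than $C$.*

ii. *If two plane networks in a disk have the same nodes and the same type, then their medial diagrams are related by* **M1–M4** *and their inverses, performed inside the disk.*

**Proof.** We may assume that there are three nodes and an inner terminal, by adding isolated nodes and a dummy terminal pendant at a node. These are discarded afterwards, and an **M4** on the dummy is read as **M1**. Let $x,y,z$ denote the nodes in any order.

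Let $Q$ be the set of nodes adjacent to the component of $t$ in $C-\{x,y,z\}$. It is nonempty, and $x\in Q$ exactly when the partition $xt|y|z$ occurs. Define $K(C)$ as a subgraph of $K_4$, drawn with $t$ in the middle. It has the edges from $t$ to $Q$, and further edges as follows.

If $|Q|=3$, include $xy$ exactly when $xy|zt$ occurs in $C$. Every partition of another form in which $t$ is not alone occurs in both graphs.

If $|Q|\le2$, include $xy$ exactly when $\{x,y\}\ne Q$ and $C$ has an $x$–$y$ path avoiding $z$. Such a path avoids the component of $t$. Consequently, in both $C$ and $K(C)$:

- $xy|zt$ occurs exactly when $z\in Q$ and $xy\in K(C)$;
- $xyt|z$ occurs exactly when $\{x,y\}=Q$, or $\{x,y\}$ meets $Q$ and $xy\in K(C)$;
- $xyzt$ occurs exactly when $K(C)$ is connected.

Thus the types agree and determine $K(C)$.

Suppose that there was no inner terminal. Then $K(C)$ has at most three edges. If it has one, $C$ has an edge. If it has two, $C$ connects three nodes and has at least two edges. If it has three, $C$ is moreover not a two-edge path. This proves part i.

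For part ii, complete a plane network $C$ by a triangle outside its disk. Lemmas 1, 3 and 5 transform its diagram, inside the disk, into one carried by the standard form
$$NX_4X_3X_5X_4X_3X_2 .$$
The mark lies in gap 3, so the nodes lie in gaps 1, 3 and 5. Call them $x,y,z$ in this order. The six letters are then the edges $tx,tu,xz,uz,uy,xy$, where $u$ is one further vertex. A wye-delta transformation at $u$ gives $K_4$.

We have thus transformed $C$ into a minor of $K_4$. No move identifies two nodes, so at most one edge is contracted, and it is incident to $t$. If there is such an edge, remove the resulting parallel edges by **M2** and restore $t$ as a pendant vertex by an inverse **M4**. We now have a subgraph of $K_4$ in which $t$ is not isolated. If $t$ has exactly two neighbors and they are adjacent, **M3** followed by **M4** deletes the edge between them.

The resulting graph $R$ satisfies $K(R)=R$ and has the type of $C$. Hence $R=K(C)$, and part ii follows. ∎

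A *noose* of a connected plane graph is a simple closed curve meeting it in one, two or three points, all vertices. An *exchange* takes a disk bounded by a noose, with at most one terminal in its interior. It replaces the network in that disk by a plane network of the same type with at most seven edges. Marks of terminals on the noose are always placed outside the disk.

In the next lemma, to *separate* a bigon is to pull its sides apart, removing both crossings. The use of this operation in place of **M2** comes from Noble and Welsh (2000) and Chang and Erickson.

**Lemma 8.** *During any sequence of exchanges starting from $G_m$, the diagrams $A$ and $B$ can be updated so that the current medial diagram carries each of them. An exchange alters them only inside its disk, by isotopies, moves* **M1**, **M3**, **M4**, *and separations of unmarked bigons. Moreover, no noose ever has exactly two terminals strictly on one side.*

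**Proof.** Realize each exchange by Lemma 7ii. At an inverse **M1**, **M2** or **M4**, smooth the added crossing so that the carried diagram is unchanged. At any other move use Lemma 1. If this induces **M2** on $A$ or $B$, smooth the resulting crossing so as to separate the bigon instead.

Each of these changes lifts to a homotopy of the curves in $\mathbb R^2$, and hence in the torus $\mathbb R^2/\mathbb Z^2$. In particular, a monogon around a mark lifts to a bigon around a branch point, and **M4** separates that bigon.

It follows that in the torus, $A$ always lifts to 8 curves of homology class $\pm(0,1)$ and 24 curves of class $\pm(m,0)$. Likewise the classes of the lifts of $B$ do not change. Every horizontal curve therefore continues to cross every vertical one, so the hypothesis of Lemma 1 remains true.

A noose with exactly two terminals strictly on one side separates the marks two and two. Each side lifts to an annulus in the torus, so the noose lifts to two nonseparating simple closed curves, each mapped onto it bijectively. Such a curve has a class $(u,v)\neq(0,0)$, and crosses the lift of $A$ at least $8|u|+24m|v|\ge8$ times. But a noose can be drawn to cross the medial diagram at most six times, a contradiction. ∎

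The following argument uses disks with at most three points of attachment, a device from Robertson and Seymour (1990).

**Lemma 9.** *Suppose that $G'$ is obtained from $G_m$ by $L$ transformations* **T1–T6** *or their inverses. Then $O(L)$ exchanges convert $G_m$ into a plane graph with at most $|E(G')|+24$ edges.*

**Proof.** A transformation with coincident vertices can be replaced by $O(1)$ applications of **T1–T4** and their inverses on distinct vertices. We assume that this has been done.

A *layout* of the current graph partitions its edges into networks called *cells*. A vertex in two cells must be a node of both, and a terminal in a cell must be a node or the inner terminal. Each cell is assigned a closed disk on the sphere with its nodes on the boundary, and two disks meet exactly in their common nodes. If a node ceases to be incident with an edge of a cell, we withdraw that disk from it, and we discard cells with no edges.

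The *shadow* of a layout is the connected plane graph formed by drawing $K(C)$ in the disk of each cell $C$. At most four cells have inner terminals, so the shadow has at most 24 more edges than the current graph. Initially each edge is a cell, and the shadow is $G_m$.

We use two operations on layouts.

- *Split.* Make an edge $uv$ of a cell $C$ into a cell of its own. This is allowed if $u$ and $v$ are both nodes of $C$, or if $u$ is a node and $uv$ is its only edge in $C$. In the latter case $v$ replaces $u$ as a node of the remainder. The new disks are drawn inside the old one.
- *Merge.* Take a disk that contains some cell disks and avoids the interiors of the others. If it is bounded by a noose and has at most two terminals in its interior, unite the cells in it. By Lemma 8, it in fact has at most one such terminal.

Each operation performs an exchange on the shadow, since the networks in its disk before and after have the same type.

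A transformation inside one cell that deletes no node preserves the type of the cell, and so leaves the shadow unchanged. This covers **T1** and the inverses of **T1–T4**. We bring every other transformation into this situation by $O(1)$ splits and merges.

First observe that a one-edge cell $xy$ can be merged with any cell $C$ having $x$ and $y$ as nodes. The union of their disks has two complementary regions. The complement of either region is a disk containing both cells and bounded by a noose. Only the inner terminal of $C$ can be interior to both of these disks. Their counts of interior terminals thus sum to at most five, and one of them can be merged.

*Case 1. The transformation is* **T4** *or* **T5**. If all edges of the cycle but one lie in a cell $C$, the ends of the remaining edge are nodes of both its cell and $C$. Split that edge off and use the observation. If a triangle has its edges in three different cells, split off all three. Their disks form a ring, one side of which contains at most two terminals. Merge that side with the ring.

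*Case 2. The transformation deletes a nonterminal $u$ of degree at most 3.* If $u$ lies in three cells, split off its three edges and merge them along a noose through its neighbors.

If $u$ lies in two cells, one of them contains just one edge $uv$ at $u$. Split it off, and let $C$ be the other cell. If $v$ is a node of $C$, use the observation. If not, merge $uv$ with $C$ along a noose through $v$ and the other nodes of $C$.

Now $u$ lies in one cell. If it is still a node, enlarge the disk slightly to cover it, which is one more merge. The cell has another node, since otherwise it would be the whole graph and have four inner terminals. ∎

The final count uses signed heights of crossings. It adapts an idea from the lower bound of Chang et al. (2018) for curves in an annulus.

**Theorem 2.** *The four-terminal planar graph $G_m$, with $n=240m-12$ edges, can be reduced by* **T1–T6** *to at most $n/2$ edges. Every sequence that does so has length $\Omega(n^2)$, even if it passes through nonplanar graphs and uses inverses of* **T1–T4**.

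**Proof.** The first statement is Lemma 6. Given a sequence of length $L$, take the exchanges of Lemma 9 and follow $A$ and $B$ as in Lemma 8.

The horizontal curves of $B$ remain simple and disjoint, because no update makes strands cross that did not cross before. They change by isotopies avoiding the marks. Define the *height* $h(\xi)$ of a point as the number of these curves that miss $\xi$ and separate it from the mark originally at $(0,0)$.

An exchange does not alter heights outside its disk. At most three of these curves meet the disk, since each must cross its boundary at least twice. Hence, both before and after the exchange, all heights in the disk are within 3 of the height of a fixed boundary point.

Consider the branched cover $Z=(\mathbb R/m\mathbb Z)\times\mathbb R$ of the sphere, and give each of its points the height of its image. Initially the strip $0<y<\frac12$ of $Z$ contains the word $(X_1\cdots X_{d-1})^d$. Its strands close up into curves $\alpha_1,\ldots,\alpha_d$, where $\alpha_i$ starts in position $i$. Orient them from left to right and follow them through the lifted homotopies.

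Each horizontal curve of $A$ is covered by $m$ of the $\alpha_i$, each with degree one. Thus a crossing of $A$ lies under at most $m$ crossings among the $\alpha_i$. For $i<j$, put
$$J_{ij}=\sum_{\xi\in\alpha_i\cap\alpha_j}\operatorname{sgn}(\xi)\,h(\xi),$$
where $\operatorname{sgn}(\xi)$ is the sign with which $\alpha_i$ crosses $\alpha_j$.

Initially $\alpha_i$ climbs from the bottom to the top in the $i$th factor of the word. It crosses $\alpha_j$ there at height $j-i$. They cross again in the $j$th factor, at height $d-(j-i)$ and with the opposite sign. Therefore at the start
$$|J_{ij}|=|d-2(j-i)|. \tag{4}$$

Suppose that an exchange removes $r$ edges and inserts $r'$. Each component of the preimage of its disk is a disk. In that component the sum of the signs of the crossings of $\alpha_i$ with $\alpha_j$ is unchanged, since the curves move by homotopies with fixed ends. We may therefore subtract the height of the boundary point when computing the change in $J_{ij}$, and obtain
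$$\sum_{i<j}|\Delta J_{ij}|\le3m(r+r').$$
Since $r'\le7$, the exchanges insert $O(L)$ edges in all and remove at most $n+O(L)$. The total variation of the $J_{ij}$ is thus $O(d(n+L))$.

The final shadow has at most $n/2+24=10d+18$ edges. Two closed curves on a cylinder cross an even number of times. Hence at most $m(10d+18)/2=\frac5{12}d^2+O(d)$ of the $\binom d2$ pairs still cross. At least $d^2/12-O(d)$ pairs therefore end with $J_{ij}=0$.

By (4), at most $d^2/24+d$ pairs begin with $|J_{ij}|<d/24$. The total variation is therefore at least $d^3/576-O(d^2)$. Comparing the two estimates gives $n+L=\Omega(d^2)$, and so $L=\Omega(n^2)$. ∎

## 3. EXTENSIONS AND CONCLUSIONS

A third terminal does not increase the order of work needed to reduce a planar graph, whereas a fourth can force quadratic work. Since the **SDWR** algorithm outputs ordinary transformations **T1–T6**, it can replace the algorithm of Feo and Provan in their applications. For example, the two-terminal equilibrium problems of their Corollary 2 are solved by the delta-wye method in $O(n^{3/2})$ operations. A three-terminal planar resistor network is converted to an equivalent wye or path within the same bound.

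The position of the terminals matters as well as their number. If three of four terminals share a face, which is the case treated by Archdeacon et al., then Corollary 1 gives a graph with at most seven edges in $O(n^{3/2})$ time. The same time bound holds for $O(\sqrt n)$ terminals on one face and one elsewhere.

Theorem 2 leaves one natural question open. The crossings between vertical and horizontal curves cannot be removed, so $G_m$ cannot be reduced to bounded size. We do not know whether the four-terminal planar graphs that can be reduced to four vertices always admit such a reduction of subquadratic length.
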